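# THE OPTIMAL NUMBER OF FALSE POSITIVES IN DENIABLE GROUP TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In $\delta$-deniable group testing, every individual left under suspicion must be absent from at least $\delta$ defective sets that explain the test results. The known algorithm for binary feedback pays up to $\delta$ false positives for each defective. We determine how many false positives are needed in the worst case by deterministic adaptive algorithms with binary feedback, when the number of tests is unrestricted. For $n$ individuals, at most $D$ defectives, $2\le D\le n$ and $1\le\delta\le2^{D-1}$, the answer is
$$\Theta\left(\log(\delta+1)+\frac{\log D}{\log\big(2+(n-D)/\log D\big)}\right).$$
Thus, for fixed $\delta$, a constant number of false positives protects all defectives on every input, provided that $n-D\ge D^{\Omega(1)}$. For $\delta=1$, two false positives suffice once $n$ exceeds a constant times $D^7$, and one does not suffice unless $n\equiv0,2\pmod 6$. For $\delta=1$ and $D=n$, the optimum is $\log_2n+O(\log\log n)$.

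## 1 INTRODUCTION

Group testing (Dorfman, 1943) searches for a set $S$ of defective elements by asking whether chosen pools intersect it. *Deniable group testing* (Anonymous, 2027) adds a privacy requirement: every suspected element must be missing from at least $\delta$ admissible sets that produce the observed feedback. Some non-defective elements must therefore stay under suspicion.

The GROUPING algorithm of Anonymous (2027) hides each defective in a group of size $\delta+1$, so it can report $\delta|S|$ false positives. The lower bound in that paper, for monotonic algorithms with binary feedback, gives $\log(\delta+1)$ false positives on an input with one defective. This leaves open whether the cost of deniability has to grow with the number of defectives.

Sharing false positives among defectives is difficult for two reasons. First, the guarantee must hold on every input, so no exceptional sets can be ignored. Second, the observer knows that there are at most $D$ defectives. When $|S|=D$, an alternative explanation may not be larger than the true one.

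### 1.1 OUR CONTRIBUTION

Let $\mathrm{FP}(n,D,\delta)$ be the smallest worst-case number of false positives of a $\delta$-deniable deterministic adaptive algorithm with binary feedback. We write $\log$ for $\log_2$ and put
$$\kappa(n,D)=\frac{\log D}{\log\big(2+(n-D)/\log D\big)}\le\log D .$$

**Theorem 1.** *For all $2\le D\le n$ and $1\le\delta\le2^{D-1}$,*
$$\mathrm{FP}(n,D,\delta)=\Theta\big(\log(\delta+1)+\kappa(n,D)\big),$$
*with absolute implied constants.*

For example, when $n\ge(\delta+1)D$, GROUPING has $\delta D$ false positives in the worst case, while the optimum is $\Theta(\log(\delta+1))$. The upper bound combines three algorithms. All three may use exponentially many tests, whereas GROUPING uses few.

**CODE algorithm.** For $\delta=1$ it has at most $n-D+\log D+O(\log\log D)$ false positives (Theorem 4).

**CHECKSUM algorithm.** For $\delta=1$ and $n\ge C_1D^7$, where $C_1$ is an absolute constant, it has at most two false positives (Theorem 5).

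**MARKER algorithm.** This is the main construction. It handles the values of $n$ between these two extremes, for $\delta\le D/2$ (Theorem 6). Every large set contains a dense cluster, which has a short description. Replacing the cluster by an encoding of that description yields alternative explanations of the same size.

We also prove a matching **lower bound** for all deterministic algorithms, monotonic or not (Theorem 7). For $\delta=1$, it shows that CODE is asymptotically optimal when $D=n$, and that CHECKSUM is exactly optimal when $D\ge2$ and $n\not\equiv0,2\pmod6$.

## 2 RELATED WORK

The closest work is Anonymous (2027), from which we take the model, the use of small groups, and the singleton argument behind the term $\log(\delta+1)$. We know of no earlier bounds on $\mathrm{FP}$ other than those implied by that paper. Without a privacy requirement, supersets of the defective set are studied as a way to save tests (De Bonis et al., 2005; McMorrow & Scarlett, 2025). Gonen et al. (2025) bound the accuracy of group testing under differential privacy, where the protection comes from random noise. Query auditing (Kleinberg et al., 2000; Kenthapadi et al., 2005) also forbids answers that determine an individual value. There the queries come from a user, while here the algorithm chooses them.

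Our algorithms are decision lists in the sense of Rivest (1987). The families in Section 4 correct one asymmetric error and are also asymmetric covering codes (Cooper et al., 2002). The counting in our lower bound combines the level-by-level covering inequality of Cooper et al. with a packing bound. Section 5 uses the checksum code of Varshamov & Tenengolts (1965); see also Graham & Sloane (1980). Repairing an almost perfect zero-sum packing is in the spirit of the absorbing method (Rödl et al., 2006) and of Keevash (2014). The only non-elementary result we use is an inequality of Finner (1992).

## 3 FORMAL MODEL

The domain $N$ has $n$ elements. A set $S\subseteq N$ is ***admissible*** if $|S|\le D$. A test $Q\subseteq N$ is positive if $Q\cap S\neq\emptyset$, and negative otherwise. Algorithms are deterministic and adaptive.

The ***class*** $A(S)$ consists of the admissible sets with the same feedback as $S$. The ***output*** is $U(S)=\bigcup_{S'\in A(S)}S'$.

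**Deniability.** An algorithm is $\delta$-deniable if, for every admissible $S$ and every $x\in U(S)$, at least $\delta$ members of $A(S)$ avoid $x$.

**Overhead.** The overhead is the maximum of $|U(S)\setminus S|$ over all admissible $S$, including $\emptyset$. Thus $\mathrm{FP}(n,D,\delta)$ is the least overhead of a $\delta$-deniable algorithm.

We write $B-x$ for $B\setminus\{x\}$, and call the elements of $N\setminus B$ the *holes* of $B$.

**Block lists.** Let $E_1,E_2,\dots$ be subsets of $N$, called *blocks*, such that every admissible set lies in one of them. The associated algorithm tests $N\setminus E_1,N\setminus E_2,\dots$ and stops at the first negative answer. A ***witness*** of $E_i$ is an admissible subset of $E_i$ that lies in no earlier block. The class of $S$ consists of the witnesses of the first block containing $S$, so $U(S)$ lies in that block. The algorithm is $\delta$-deniable if every element of every block is avoided by $\delta$ witnesses of that block.

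We choose blocks with the following lemma, in which $p(\mathcal X)=\sum_{E\in\mathcal X}p(E)$.

**Lemma 2.** *Consider a finite set of candidates. Each candidate $E$ has a weight $p(E)\ge0$ and a set $\Gamma(E)\ni E$ of candidates, its rivals, with $p(\Gamma(E))\le1/2$. Consider also finitely many demands. Each demand $S$ has a set $O_S$ of candidates, its options, and every candidate is a rival of at most $\Lambda_S$ options of $S$. If*
$$\sum_S\exp\left(-\frac{p(O_S)}{2\Lambda_S}\right)<1,$$
*then some family $\mathcal E$ of candidates meets every $O_S$ and satisfies $\Gamma(E)\cap\mathcal E=\{E\}$ for all $E\in\mathcal E$.*

*Proof.* Mark each candidate $E$ independently with probability $p(E)$. Put $E$ in $\mathcal E$ if it is the only marked member of $\Gamma(E)$. This has probability at least $p(E)/2$.

Finner's inequality says the following: if events $A_j$ are determined by independent variables, and each variable is used by at most $\Lambda$ events, then $\Pr[\bigcap_jA_j]\le\prod_j\Pr[A_j]^{1/\Lambda}$. Applied to the events $E\notin\mathcal E$ for $E\in O_S$, it gives $\Pr[O_S\cap\mathcal E=\emptyset]\le\exp(-p(O_S)/(2\Lambda_S))$. A union bound finishes the proof. □

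## 4 CODE ALGORITHM

Call a family of sets a ***code*** if $|B\setminus B'|\ge2$ for all distinct members with $|B'|\le|B|$. If a code is listed by non-decreasing size, then for every member $B$ and every $x\in B$, neither $B$ nor $B-x$ lies in an earlier member.

**Lemma 3.** *Let $n\ge3$, $k\ge4$, $h_0\ge2k+2$ and $\binom{h_0}{k}\ge8nh_0^4\ln n$. There is a code containing $N$ such that every $T\subseteq N$ with at least $h_0$ holes lies in a member of size at most $|T|+k+1$.*

*Proof.* We apply Lemma 2. The candidates are the sets with a positive even number of holes. The rivals of $B$ are the sets $B'$ of the same size with $|B\setminus B'|\le1$. A candidate with $j$ holes has at most $nj$ rivals, and we give it weight $1/(2nj)$.

A demand is a set $T$ with $h\ge h_0$ holes. Its options are obtained by filling $k$ or $k+1$ holes, according to parity. There are at least $\binom hk$ options, each of weight at least $1/(2nh)$.

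To turn a candidate into an option by one swap, we must remove a hole of $T$. The inserted element is either a hole of $T$ or is forced. So we may take $\Lambda_T=h^2$.

Since $k\ge4$, the ratio $\binom hk/h^4$ is non-decreasing in $h$. Hence
$$\frac{p(O_T)}{2\Lambda_T}\ge\frac{\binom hk}{4nh^3}\ge2h\ln n .$$
The sum in Lemma 2 is at most $\sum_{h\ge1}n^hn^{-2h}<1$. The selected family together with $N$ is a code, because unequal sizes differ by at least two. □

**Theorem 4.** *For $4\le D\le n$, we have $\mathrm{FP}(n,D,1)\le n-D+\log D+O(\log\log D)$.*

*Proof.* Apply Lemma 3 to a fixed $D$-element set $N'\subseteq N$, with $h_0=2k+2$ and $k$ as small as possible. As $\binom{2k+2}{k}\ge4^k/(2k+1)$, we get $h_0\le\log D+O(\log\log D)$.

The CODE algorithm lists the members $B$ by size and uses the blocks $B\cup(N\setminus N')$. The sets $B$ and $B-x$ are admissible, so they are witnesses, and the algorithm is 1-deniable. Every $T\subseteq N'$ lies in a member of size at most $|T|+h_0$; if $T$ has fewer than $h_0$ holes in $N'$, use $N'$ itself. So the overhead is at most $n-D+h_0$. □

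## 5 CHECKSUM ALGORITHM

**Theorem 5.** *There is an absolute constant $C_1$ such that $\mathrm{FP}(n,D,1)\le2$ whenever $D\ge1$ and $n\ge C_1D^7$.*

*Proof.* Identify $N$ with $\mathbb Z_{n+1}\setminus\{0\}$, and let $\sigma(B)$ be the sum of the elements of $B$. Call $B$ a *codeword* if $\sigma(B)=0$ and $|B|\le D+1$. Deleting or replacing one element changes the sum, so the codewords form a code. In particular, a $D$-set lies in at most one codeword of size $D+1$.

*Step 1: what the codewords cover.* Let $|T|\le D-1$. There are at least $(n-2D-1)/2\ge n/4$ pairs $\{u,v\}\subseteq N\setminus T$ for which $T\cup\{u,v\}$ is a codeword, and these pairs are disjoint.

Call a $D$-set $S$ *leftover* if it lies in no codeword. Then $-\sigma(S)\in S$. So if $|T|=D-1$ and $T\cup\{y\}$ is leftover, either $-\sigma(T)-y\in T$ or $2y=-\sigma(T)$. Hence $T$ lies in at most $D+1$ leftover sets.

*Step 2: attaching the leftover sets.* We apply Lemma 2. The demands are the leftover sets and the $(D-1)$-sets. A candidate is a pair $(S,B)$, where $S$ is a demand, $B$ is a codeword of size $D+1$, and $|S\cap B|=D-1$. Its rivals are itself and all candidates $(S',B')$ with $S'$ leftover and $|B'\cap(S\cup B)|\ge D$. Since $|S\cup B|\le D+2$, Step 1 bounds the number of rivals by
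$$g=1+\binom{D+2}2\binom{D+1}2(D+1)=O(D^5).$$
All weights are $1/(2g)$.

For each demand $S$, fix a $(D-1)$-set $T\subseteq S$. The options of $S$ are the candidates $(S,T\cup\{u,v\})$ given by Step 1. We claim that $\Lambda_S=3$ works. Suppose that $(S',B')$ is a rival of such an option.

- If $|S|=D-1$, then $B'=T\cup\{u,v\}$, which determines the option.
- If $S$ is leftover, then $|B'\setminus S|\le3$. Also $B'\setminus S$ contains $u$ or $v$, since otherwise $S\subseteq B'$. As the pairs are disjoint, at most three options qualify.

The sum in Lemma 2 is at most $2n^De^{-n/(48g)}$, which is below 1 for large $C_1$. For each leftover $S$ take one selected option $(S,B_S)$, and call $B_S$ *used*. The selected options of the $(D-1)$-sets show that each of those sets lies in an unused codeword.

*Step 3: the algorithm.* List the unused codewords by size, followed by the blocks $S\cup B_S$. A set of size $d\le D-1$ lies in an unused codeword of size at most $d+2$. Every $D$-set lies in some block, and all blocks have size at most $D+2$. So the overhead is at most 2.

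For an unused codeword $B$, the sets $B-x$ are witnesses. For $x\in B_S$, the set $B_S-x$ lies in no other codeword. It also lies in no other block $S'\cup B_{S'}$, since $(S,B_S)$ is not a rival of $(S',B_{S'})$. So it is a witness of $S\cup B_S$, and it avoids both $x$ and the element of $S\setminus B_S$. □

## 6 MARKER ALGORITHM

**Theorem 6.** *There is an absolute constant $C_0$ such that, if $D\ge2$, $D+C_0\log D\le n\le D^8$ and $1\le\delta\le D/2$, then*
$$\mathrm{FP}(n,D,\delta)\le2\log\delta+O\big(1+\kappa(n,D)\big).$$

The algorithm fixes a small part $R$ of the domain. A set with many elements in $R$ gets witnesses that move some of them outside $R$, where there is much more room. A set with few elements in $R$ gets witnesses that replace a cluster by a marker inside $R$. These last witnesses have many elements in $R$, so the earlier blocks must be built to miss them.

### 6.1 PARAMETERS

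Let $\lambda=\lceil\log\delta\rceil$. Set aside a *pool* $P$ of $\lambda+1$ elements, which will be added to every block. In the rest of this section, $N$ and $n$ refer to the remaining elements. For large $C_0$, this at most halves $n-D$ and at most doubles $\kappa$. Put
$$H=n-D,\quad w=\frac nD,\quad\rho=\left(\frac{H}{w\log n}\right)^{1/4},\quad k=\left\lceil\frac{40\log n}{\log\rho}\right\rceil,\quad t=500k .$$

Taking $C_0$ large forces $D$ to be large. If $n\le2D$, then $w\le2$ and $\rho^4\ge H/(4\log D)$. If $n>2D$, then $\rho^4\ge D/(16\log D)\ge D^{0.7}$ and $w\le D^7$. In both cases,
$$\rho\ge2^{16},\qquad w\le\rho^{40},\qquad n^{40}\le\rho^k,\qquad k=O(1+\kappa).$$
Since $k\le41\log n/\log\rho$, we also have $5t\le\rho\log n\le H/w\le D$.

Let $q_i=\lceil\rho^iw\rceil$ for $i=1,2$. Choose disjoint *registers* $R_1,R_2\subseteq N$, and identify $R_i$ with $[2t]\times[q_i]$. Put $R=R_1\cup R_2$ and $M=N\setminus R$. Then
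$$r:=|R|\le5t\rho^2w\le H/\rho .$$

The *load* of a set $E$ is $\varphi(E)=2|E\cap R_1|+|E\cap R_2|$. For a $D$-set $S\subseteq N$ we write $Y=S\cap R$ and $T=S\cap M$. Each $D$-set has exactly one of four types.

| Type | Condition |
|---|---|
| heavy | $\varphi(S)>2t+2k$ |
| special | not heavy, and $\lvert Y\cap R_1\rvert\ge t$ |
| medium | not heavy, $\lvert Y\cap R_1\rvert<t$, and $\lvert Y\rvert\ge k$ |
| light | $\lvert Y\rvert<k$ |

A special set has $|Y\cap R_2|\le2k$ and $|Y|\le t+2k$.

### 6.2 MARKERS

**Labels.** Greedily colour the subsets of $M$ with $n^4$ colours so that $c(T)\neq c(T')$ whenever $T\ne T'$, $|T|=|T'|$ and $|T\setminus T'|\le2$.

Partition $N$ into $\lfloor D/(2t)\rfloor$ windows of size at most $5tw$. If $S$ is light, then $|T|\ge D/2$, so some window contains $t$ elements of $T$. Choose a *cluster* $K\subseteq T$ in that window with $|K|=t-2-|Y|$. If $S$ is special, put $K=\emptyset$. In both cases the *label* of $S$ is $(Y,K,c(T))$.

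The set $R$ has at most $(er/k)^k\le\rho^{43k}$ subsets of size at most $k$. There are at most $n(5ew)^t$ possible clusters. So the number of light labels is at most $\rho^{44k}(14w)^t$.

For a special set, $Y$ consists of $t$ elements of $R_1$ and at most $2k$ others. So the number of special labels is at most $(2eq_1)^t\rho^{86k}n^4\le\rho^{87k}(12\rho w)^t$.

**Encoding.** A greedy choice gives a subset of $[q_i]^t$ with pairwise Hamming distance at least $2k+2$ and size at least
$$\frac{q_i^t}{2^tq_i^{2k+1}}\ge\left(\frac{\rho^iw}2\right)^t\rho^{-129k},$$
where we used $q_i\le\rho^{43}$. Since $(\rho/28)^t\ge\rho^{250k}$, we can assign distinct words to the light labels with $i=1$, and to the special labels with $i=2$.

Let $z$ be the word assigned to the label of $S$, and put $z_j=1$ for $j>t$. The ***marker*** of $S$ is
$$Z=\{(j,z_j):1\le j\le|Y|+|K|+3\}\subseteq R_i .$$
Its size lies between $t+1$ and $2t$. The *marker block* of $S$ is $S\cup Z$. Its *designated sets* are
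$$\big(T\setminus(K\cup X)\big)\cup(Z-v),\qquad X\subseteq T\setminus K,\quad|X|=2,\quad v\in Z .$$
They have size exactly $D$. Every element of the block is avoided by at least $|T\setminus K|-1\ge D-2t\ge D/2$ of them.

**Claim.** *If $S\neq S'$ are both light or both special, then the marker block of $S'$ contains no designated set of $S$.*

*Proof.* Suppose that it contains the set given by $X$ and $v$. Then $Z-v\subseteq Y'\cup Z'$. The set $Y'$ has at most $2k$ elements in the register holding these markers, so $|Z\setminus Z'|\le2k+1$. Hence the words are equal, and so are the labels. Thus $Y=Y'$, $K=K'\subseteq T'$, $|T|=|T'|$ and $c(T)=c(T')$. Now $T\setminus X\subseteq T'$, so the colouring forces $T=T'$, a contradiction. □

The designated sets of light sets are called ***reserved***. A reserved set has exactly $t$ elements in $R_1$ and none in $R_2$. In particular, it is special.

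### 6.3 ALGORITHM

The block list has five stages. We describe the blocks without the pool.

**Stage 0 (small sets).** Take the code of Lemma 3 with $h_0=H$. This is allowed because $H\ge\rho k$ and $\binom Hk\ge\rho^k\ge n^{40}$. List its members of size at most $D-\lambda-1$ by size.

**Stage 1 (heavy sets).** We select blocks by Lemma 2. The candidates are the $(D+k)$-sets $E$ with $\varphi(E)>2t+2k$. For each of them fix $G\subseteq E\cap R$ with $|G|=k-2$. The designated sets of $E$ are the $D$-subsets of $E\setminus G$; there are at most $n^2$ of them. The rivals of $E$ are the candidates $E'$ with $\varphi(E')\ge\varphi(E)$ that contain a designated set $F$ of $E$.

For such a rival, $E'\setminus F$ is a $k$-subset of the $H$ holes of $F$. Its load is at least $k-2$, so it has at least $k/2-1$ elements in $R$. As $r/H\le1/\rho$, the number of rivals is at most
$$g=n^2\,2^k\rho^{1-k/2}\binom Hk .$$
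All weights are $1/(2g)$.

The demands are the heavy sets $S$. The options of $S$ are the sets $S\cup W$ with $W\subseteq M\setminus S$ and $|W|=k$. There are at least $\binom{H-r}k\ge2^{-k}\binom Hk$ of them.

If $E'$ is a rival of $S\cup W$, then $|E'\setminus S|\le2k$. Since $G$ misses $W$, all but at most two elements of $W$ lie in $E'\setminus S$. So we may take $\Lambda_S=4^kn^2$, and
$$\frac{p(O_S)}{2\Lambda_S}\ge\frac{\rho^{k/2-1}}{4n^416^k}\ge n .$$
The last step uses $16^k\le\rho^{k/4}$, $n^5\le\rho^{k/8}$ and $k\ge40$. There are at most $2^n$ demands, so Lemma 2 applies. List the selected blocks by non-increasing load.

**Stage 2 (special sets).** List the marker blocks of all special sets that are not reserved.

**Stage 3 (medium sets).** We use Lemma 2 again. The candidates are the sets $B\cup Y$, where $B\subseteq M$, $|B|=D+2$, and $Y$ is the part in $R$ of some medium set. The designated sets are the $D$-subsets of $B$. The rivals are the candidates $B'\cup Y'$ with $|B\setminus B'|\le2$ and $|Y'|\le|Y|$. Give $B\cup Y$ the weight $1/\big(2n^5\binom r{|Y|}\big)$. There are at most $n^4$ choices of $B'$ and at most $n$ values of $|Y'|$, so the rivals have total weight at most $1/2$.

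The demands are the medium sets $S=T\cup Y$, and the options are the candidates $B\cup Y$ with $B\supseteq T$. Let $s=|Y|$, so that $k\le s\le r$. The number of options is at least
$$\binom{H-r}{s+2}\ge\binom{H-r}s\ge(\rho-1)^s\binom rs\ge n^{20}\binom rs .$$
With $\Lambda_S=n^4$ we get $p(O_S)/(2\Lambda_S)\ge n$, so Lemma 2 applies. List the selected blocks by non-decreasing $|Y|$.

**Stage 4 (light sets).** List the marker blocks of all light sets.

### 6.4 ANALYSIS

*Proof of Theorem 6.* *Step 1: overhead.* Stages 1–4 cover every $D$-subset of $N$; the reserved sets are covered in Stage 4. Their blocks have size at most $D+3t$.

Let $S_0$ be the part of the input outside the pool. It has at least $H$ holes, so it lies in a code member of size at most $|S_0|+k+1$. If $S_0$ is covered in Stage 0, its first block is no larger than that. Otherwise $|S_0|\ge D-\lambda-k-1$, and $S_0$ is covered later, because it extends to a $D$-set. Including the pool, the overhead is at most $3t+k+2\lambda+2$, as claimed.

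*Step 2: all designated sets are witnesses.* Within a stage, no earlier block contains a designated set. This follows from the definition of rivals in Stages 1 and 3, and from the Claim in Stages 2 and 4. It remains to compare different stages.

- Blocks of Stage 0 contain no $D$-subset of $N$.
- Every $D$-subset of a Stage 1 block has load greater than $2t$. The designated sets of Stage 2 have load at most $t+2k+2\le 2t$. Those of Stage 3 have load $0$, and those of Stage 4 have load $2t$.
- A Stage 2 block $S\cup Z$ has at most $D-t$ elements in $M$, so it contains no designated set of Stage 3. Reserved sets miss $R_2\supseteq Z$. So a reserved set inside $S\cup Z$ would equal $S$, which is not reserved.
- A Stage 3 block has fewer than $t$ elements in $R_1$, so it contains no reserved set.

*Step 3: deniability.* Each element of a marker block is avoided by at least $D/2\ge\delta$ designated sets. In Stages 1 and 3, the designated sets are all $D$-subsets of a $(D+2)$-set, so at least $D+1$ of them avoid any given element. Designated sets also avoid the pool.

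Finally, let $B$ belong to Stage 0 and let $x\in B\cup P$. The sets $(B-x)\cup P'$ with $P'\subseteq P-x$ are admissible and are witnesses. There are at least $2^\lambda\ge\delta$ of them. □

## 7 UPPER BOUND FOR ALL PARAMETERS

*Proof of the upper bound in Theorem 1.* *Step 1: $\delta=1$.* If $n\ge C_1D^7$, use Theorem 5. Otherwise, either $n$ is bounded by a constant, or $D$ is large and $n\le D^8$. For bounded $n$, make no tests; the empty set then gives deniability. For large $D$, use Theorem 6 if $n-D\ge C_0\log D$. If $n-D<C_0\log D$, use Theorem 4, noting that $\kappa=\Omega(\log D)$. Thus
$$\mathrm{FP}(n,D,1)=O(1+\kappa(n,D))=O(\log D).$$
For $D\le1$ the overhead is $O(1)$.

*Step 2: the bound $\log\delta+O(\log D)$.* Let $\lambda=\lceil\log\delta\rceil$, so that $\lambda+1\le D$. Test disjoint pairs one after another. Let $j$ be the number of positive pairs so far, and $m$ the number of untested elements. Stop as soon as $j=\lambda+1$ or $j+m\le\lambda+2$.

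If $j=\lambda+1$, run the algorithm of Step 1 on the untested elements, with at most $\min\{D-j,m\}$ defectives. Any member of the resulting class, together with one element from each positive pair, is admissible and has the observed feedback. At least $2^{j-1}\ge\delta$ of these sets avoid any given element. The overhead is at most $j+O(\log D)$.

Otherwise $j+m\ge\lambda+1$, because each test lowers $j+m$ by at most two. Make no further tests, and fix $\lambda+1-j$ untested elements. Take any subset of them, together with one element from each positive pair. This gives $2^{\lambda+1}$ admissible sets with the observed feedback, and any element lies in at most half of them. The overhead is at most $j+m\le\lambda+2$.

*Step 3: the remaining cases.* Step 2 proves the theorem if $D$ is bounded, if $\delta>D/4$, or if $n-D<C_0\log D$. Assume that none of these holds. If $n\le D^8$, use Theorem 6.

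If $n>D^8$, test pairs as in Step 2, but stop when $j=\lambda+1$ or $m\le2D+1$. Then $m\ge2D$ and $D':=D-j\ge D/2$, so $\kappa(m,D')=O(1)$. If $j=\lambda+1$, continue as in Step 2, now with overhead $j+O(1)$.

Otherwise run MARKER on the untested elements with parameters $(m,D',\delta)$. This protects the untested elements. Every class of MARKER has at least $\delta$ members, and an element of a positive pair can be replaced by its partner, so these elements are protected too. The overhead is $O(\log(\delta+1))$. □

## 8 LOWER BOUND

**Theorem 7.** *Let $2\le D\le n$ and $\delta\ge1$, and let a $\delta$-deniable algorithm have overhead $k$. Then:*

*(a) $k\ge\log(\delta+1)$;*

*(b) if $k<D$, then $\sum_{i=0}^k\binom{n-D+k+1}i\ge D-k$;*

*(c) $k=\Omega(\kappa(n,D))$, and $k\ge\log n-2$ when $D=n$;*

*(d) $k\ge2$ unless $n\equiv0,2\pmod6$.*

*Proof.* We use the following fact. If $S'\in A(S)$ and $S'\subseteq S''\subseteq U(S)$ with $S''$ admissible, then $S''\in A(S)$. Indeed, every positive test in the run on $S$ meets $S'$, and every negative test misses $U(S)$.

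(a) Fix $x\in N$ and let $U=U(\{x\})$. If $\emptyset\in A(\{x\})$, then $k\ge|U|$ and $2^{|U|}\ge\delta+1$. Otherwise $U-x$ has at least $\delta$ nonempty subsets, and $k\ge|U|-1$.

(b) Let $U$ be an output of size $j\le D-1$. By the fact, its class contains $U$, so $U$ determines the class. By deniability and the fact, the class also contains $U-x$ for every $x\in U$. Hence two different outputs of size $j$ never share $j-1$ elements. So every $(j+1)$-set contains at most one of them, and their number is at most
$$\frac1{n-j}\binom n{j+1}=\frac1{j+1}\binom nj .$$
Put $a=D-k-1$. Every $a$-set lies in an output of size $a+i$ for some $0\le i\le k$. Therefore
$$\binom na\le\sum_{i=0}^k\frac1{a+i+1}\binom n{a+i}\binom{a+i}a\le\frac1{a+1}\binom na\sum_{i=0}^k\binom{n-a}i ,$$
which is (b).

(c) Let $L=\log D$ and $H=n-D$. Since $k\ge1$ and $\kappa\le L$, we may assume that $D\ge4$ and $k<L\le D/2$. Then (b) gives $\big(e(2+H/k)\big)^k\ge D/2$. Put $u=L/k>1$. Taking logarithms and using $2+H/k\le u(2+H/L)$, we get
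$$\log(eu)+\log(2+H/L)\ge\frac{L-1}k\ge\frac u2 .$$
Hence $u=O(\log(2+H/L))$, that is, $k=\Omega(\kappa)$.

If $D=n$, then either $k\ge n/2$ or, by (b), $2^{k+1}\ge n/2$. In both cases $k\ge\log n-2$.

(d) Suppose that $k\le1$. The class of $\emptyset$ has an output of size at most one. Any singleton $\{x\}$ outside that class has an output $\{x,x'\}$, and its class consists of $\{x\}$, $\{x'\}$ and $\{x,x'\}$. These pairs form a matching that misses at most one element.

Every other pair lies in a class with no smaller set. By deniability, that class has an output of size three and contains all three of its pairs. So the complete graph on $N$, minus the matching, decomposes into triangles. A matched vertex has degree $n-2$, so $n$ is even and the matching is perfect. Counting edges gives $3\mid n(n-2)/2$. □

Parts (a) and (c) complete the proof of Theorem 1.

## 9 CONCLUSIONS, LIMITATIONS AND FUTURE WORK

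For binary feedback and $\delta\le2^{D-1}$, we determined the worst-case number of false positives up to a constant factor. When $n-D\ge D^{\Omega(1)}$, it is of the same order as the number needed to protect a single defective.

Our algorithms are fully adaptive and may use exponentially many tests. They are deterministic, but their block lists are obtained by the probabilistic method. We leave open the best worst-case overhead under a polynomial budget of tests, the range $\delta>2^{D-1}$, and the same question for capped quantitative feedback. The constants in Theorem 6 are large, and we do not know the least $n$, as a function of $D$, from which two false positives suffice for $\delta=1$.

## REFERENCES

Anonymous. Deniable group testing. Manuscript under review at ICLR, 2027.

Joshua N. Cooper, Robert B. Ellis, and Andrew B. Kahng. Asymmetric binary covering codes. *Journal of Combinatorial Theory, Series A*, 100(2):232–249, 2002.

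Annalisa De Bonis, Leszek Gąsieniec, and Ugo Vaccaro. Optimal two-stage algorithms for group testing problems. *SIAM Journal on Computing*, 34(5):1253–1270, 2005.

Robert Dorfman. The detection of defective members of large populations. *The Annals of Mathematical Statistics*, 14(4):436–440, 1943.

Helmut Finner. A generalization of Hölder's inequality and some probability inequalities. *The Annals of Probability*, 20(4):1893–1901, 1992.

Mira Gonen, Michael Langberg, and Alex Sprintson. On subset retrieval and group testing problems with differential privacy constraints. arXiv:2501.13278, 2025.

Ronald L. Graham and Neil J. A. Sloane. Lower bounds for constant weight codes. *IEEE Transactions on Information Theory*, 26(1):37–43, 1980.

Peter Keevash. The existence of designs. arXiv:1401.3665, 2014.

Krishnaram Kenthapadi, Nina Mishra, and Kobbi Nissim. Simulatable auditing. In *Proceedings of PODS*, 2005.

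Jon Kleinberg, Christos Papadimitriou, and Prabhakar Raghavan. Auditing Boolean attributes. In *Proceedings of PODS*, 2000.

Daniel McMorrow and Jonathan Scarlett. Optimal non-adaptive group testing with one-sided error guarantees. arXiv:2506.10374, 2025.

Ronald L. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

Vojtěch Rödl, Andrzej Ruciński, and Endre Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 15:229–251, 2006.

R. R. Varshamov and G. M. Tenengolts. Codes which correct single asymmetric errors. *Avtomatika i Telemekhanika*, 26(2):288–292, 1965.
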